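\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\dmu}{{d_\mu}}
\newcommand{\dpi}{{d_\pi}}
\newcommand{\hdpi}{\hat d_\pi}
\newcommand{\Ppi}{P_\pi}
\newcommand{\hg}{\hat\gamma}
\newcommand{\Yg}{Y_{\hat\gamma}}

\title{Contraction of Discounted COP-TD by One Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the contraction theorem of Gelada and Bellemare
(2019) for discounted COP-TD, a rule that learns the covariate shift between
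two policies. The original argument goes through a lemma on operator norms,
obtained by normalizing the rows of the COP operator and applying Jensen's
inequality to each. We instead write the squared distance between two updated
estimates as a correlation between the two ends of a trajectory, and apply the
Cauchy--Schwarz inequality once. This treats the projected and unprojected
operators together, gives the original constant, and uses no auxiliary lemma
and no ergodicity of the target policy. The same line gives a
feature-dependent constant that is never larger. We close with an example
showing that the original threshold on the discount factor is sharp.
\end{abstract}

\section{Introduction}

An agent that evaluates one policy from the experience of another sees states
in the wrong proportions. With function approximation, this mismatch can make
temporal-difference learning diverge \citep{tsitsiklis97}. The COP-TD algorithm
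of \citet{hallak17} responds by learning the ratio of the two state
distributions and using it to weight the updates.

The ratio is itself learned by bootstrapping, so its stability needs a proof as
well. \citet{gelada19} added a discount factor to the rule. Their main
guarantee (their Theorem~4) is that the resulting $n$-step operator is a
contraction, even under linear approximation, when the discount is small
relative to a concentration coefficient. More recently,
\citet{vanderlaan26} proved that operators of this kind contract the
Kullback--Leibler divergence between normalized nonnegative ratios. That result
concerns a different distance and a different projection. For the least-squares
theorem, the only proof we know of in the literature is the original one.

This paper gives a shorter proof. Its ingredients are classical. Pairing the
updated ratio with a test function is the basis of the balance equations used
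in ratio estimation \citep{liu18,vanderlaan26}, and bounding a bilinear form by
Cauchy--Schwarz is the idea behind the test of \citet{schur11}. Our observation
is that, when the test function is the difference of the two \emph{projected}
updates, these two steps already give the contraction. We first state the
results and compare the arguments. Complete proofs are in the supplementary
material, and they rely on none of the works cited.

\section{Background}

Consider a Markov decision process with a finite state space $\cS$, a target
policy $\pi$ and a behavior policy $\mu$. Let $\Ppi$ be the row-stochastic
matrix whose $(s,s')$ entry is the probability $\Ppi(s' \mid s)$ of moving from
$s$ to $s'$ under $\pi$. Let $\dpi$ and $\dmu$ be stationary distributions of
the two policies. Vectors are columns, $e$ is the all-ones vector, and ratios
and inequalities between vectors are taken entrywise. We assume $\dmu > 0$,
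without which the operators below are undefined, and write
$D := \operatorname{diag}(\dmu)$. For a distribution $d$, set
$\norm{x}_d^2 := \sum_s d(s) x(s)^2$.

\subsection{Linear Approximation}

A linear approximation restricts estimates to a nonzero subspace
$F \subseteq \bR^\cS$, the span of the features. We denote by $\Pi$ the
orthogonal projection onto $F$ in $\norm{\cdot}_\dmu$. It is the linear map
into $F$ defined by
\begin{equation}\label{eqn:projection}
y^\top D\, \Pi v = y^\top D v
\qquad \text{for all } y \in F,\ v \in \bR^\cS .
\end{equation}
The tabular case is $F = \bR^\cS$, where $\Pi = I$.

\section{The Discounted Covariate Shift}

We recall the objects studied by \citet{gelada19}.

\begin{defn}
For $\hg \in [0,1]$, the COP operator and its discounted version are
\begin{equation*}
Y := D^{-1} \Ppi^\top D, \qquad \Yg c := \hg Y c + (1-\hg) e .
\end{equation*}
The discounted ratio is $c^* := \hdpi / \dmu$, where $\hdpi$ is a stationary
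distribution of the stochastic matrix
$\hat P_\pi := \hg \Ppi + (1-\hg)\, e\, d_\mu^\top$.
\end{defn}

Every finite Markov chain has a stationary distribution, and any choice will do
here. Uniqueness for $\hg < 1$ will come out of the theorem.

\begin{defn}
Draw $s_0 \sim \dmu$ and follow $\pi$ to obtain $s_1, s_2, \dots$. Let $d_n$ be
the distribution of $s_n$. The concentration coefficient is
\begin{equation*}
K_n := \max_{s'} \frac{d_n(s')}{\dmu(s')}
= \max_{s'} \sum_s \frac{\dmu(s)}{\dmu(s')} \Ppi^n(s' \mid s) .
\end{equation*}
\end{defn}

This is the coefficient $K_{\pi,\mu,n}$ of Gelada and Bellemare, a relative of
those in \citet{munos03}. We use it as the least constant for which
$d_n \le K_n \dmu$.

\section{A Direct Analysis of Discounted COP-TD}

\subsection{The Contraction Theorem}

The following statement contains Theorem~4 of \citet{gelada19}. The conclusion
of that theorem can be read with $n$ fixed and $\hg$ small, or with $\hg$ fixed
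and $n$ large. Part (c) covers both readings.

\begin{restatable}{thm}{contraction}\label{thm:contraction}
Let $n \ge 1$ and $\hg \in [0,1]$. For every subspace $F$ and all
$c, c' \in \bR^\cS$,
\begin{equation*}
\norm{\Pi \Yg^n c - \Pi \Yg^n c'}_\dmu
\le \hg^n \sqrt{K_n}\, \norm{c - c'}_\dmu . \tag{$\ast$}
\end{equation*}
Moreover:
\begin{enumerate}
\item[(a)] $\Yg c^* = c^*$, and
$\|\Yg^n c - c^*\|_\dmu \le \hg^n \sqrt{K_n}\, \norm{c - c^*}_\dmu$.
\item[(b)] $1 \le K_n \le 1/\min_s \dmu(s)$.
\item[(c)] Both $\Yg^n$ and $\Pi \Yg^n$ are contractions when
$\hg < K_n^{-1/(2n)}$. For each $n$ this holds for some $\hg \in (0,1)$, and
for each $\hg < 1$ it holds for all large $n$.
\end{enumerate}
\end{restatable}

To see why, put $x := c - c'$ and $y := \Pi \Yg^n c - \Pi \Yg^n c'$. Since $y$
lies in $F$, the projection disappears when we take an inner product with $y$.
The weight $D$ of that inner product then cancels the factor $D^{-1}$ in $Y^n$,
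leaving
\begin{equation*}
\norm{y}_\dmu^2 = \hg^n\, \bE\big[x(s_0)\, y(s_n)\big] .
\end{equation*}
Cauchy--Schwarz separates the two ends of the trajectory. The first has
distribution $\dmu$ and the second has distribution at most $K_n \dmu$, which
gives $(\ast)$.

The original proof is already short, so we specify what has been saved.

\medskip
\noindent\textbf{No operator norm lemma.} Lemma~3 of \citet{gelada19} divides
each row of $Y^n$ by its sum, applies Jensen's inequality row by row, bounds
the normalizers, and exchanges two sums. One could instead bound $\Ppi^n$ by
Jensen's inequality, as \citet{tsitsiklis97} do on-policy, and then invoke the
equality of the norms of an operator and its adjoint. Either route needs the
further fact that $\Pi$ is a nonexpansion. The identity above needs no
normalizers and no duality theorem, and it uses $\Pi$ only through its
definition.

\medskip
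\noindent\textbf{No exceptional cases.} The row normalization divides by zero
at any state that $\pi$ cannot enter. The original bound on $\sup_n K_n$ is
infinite when $\dpi$ has a zero entry. Both points are easy to repair, but
neither arises here: we never divide by $d_n$, and $K_n$ is bounded because
probabilities are at most one. When $\dpi > 0$ the original bound is also
immediate. With $a := \norm{\dmu/\dpi}_\infty$ and
$b := \norm{\dpi/\dmu}_\infty$, applying $(\Ppi^\top)^n$ to $\dmu \le a\,\dpi$
gives $d_n \le a\,\dpi \le ab\,\dmu$, that is, $K_n \le ab$.

\medskip
The convergence and uniqueness results of \citet[Theorem~3 and
Lemma~2]{gelada19} now follow without a series expansion.

\begin{restatable}{cor}{convergence}\label{cor:convergence}
If $\hg < 1$, then $\Yg^n c \to c^*$ for every $c \in \bR^\cS$. In particular,
$c^*$ is the only fixed point of $\Yg$, and $\hdpi$ is unique.
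\end{restatable}

\subsection{A Coefficient Adapted to the Features}

Our argument compares $d_n$ with $\dmu$ on just one vector, and that vector
belongs to $F$. Distribution shift that the features cannot detect therefore
costs nothing. Define
\begin{equation*}
\kappa_n := \max_{0 \ne y \in F} \frac{\norm{y}_{d_n}^2}{\norm{y}_\dmu^2},
\qquad
L := \max_{0 \ne y \in F} \frac{\norm{y}_\infty^2}{\norm{y}_\dmu^2} .
\end{equation*}

\begin{restatable}{cor}{features}\label{cor:features}
Inequality $(\ast)$ holds with $\kappa_n$ in place of $K_n$, and
$\kappa_n \le \min\{K_n, L\}$. Thus if $\hg^{2n} L < 1$, the operator
$\Pi \Yg^n$ is a contraction for every target policy.
\end{restatable}

These quantities are known from value estimation. The coefficient $\kappa_n$ is
an $n$-step form of the distribution shift coefficient used to analyze fitted
Q-iteration \citep{wang21,perdomo22}, and $\sqrt L$ is the statistical leverage
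of the features. Taking $n$ large to restore a contraction also has a
counterpart for value functions \citep{chen21}. Corollary~\ref{cor:features}
says that the same conditions serve for the ratio.

\section{An Example}

Can the threshold in Theorem~\ref{thm:contraction} be raised if one knows only
$n$ and $K_n$? A chain with a geometrically growing feature, in the spirit of
the examples of \citet{tsitsiklis96} and \citet{wang21}, shows that it cannot.

Fix $n \ge 1$, $p \in (0,1)$ and an integer $N > n$, and let
$\cS = \{0, \dots, N\}$. One action advances from $s$ to $\min\{s+1, N\}$, and
the other returns to $0$. The target policy always advances, while the behavior
policy advances with probability $p$.

\begin{restatable}{prop}{sharpness}\label{prop:sharpness}
In this example $K_n = p^{-n}$, and $\Yg^n$ is a contraction in
$\norm{\cdot}_\dmu$ if and only if $\hg < K_n^{-1/(2n)} = \sqrt p$. If
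$\hg > \sqrt p$ and $N$ is large enough, there is a one-dimensional subspace
$F$ such that the iterates of $\Pi \Yg^n$ diverge from all but one starting
point in $F$.
\end{restatable}

Both exceptional cases mentioned earlier occur in this chain: $\pi$ never
enters state $0$, and $\dpi$ is concentrated on state $N$.

\section{Conclusion}

The contraction theorem for discounted COP-TD follows from the definition of a
projection and one application of Cauchy--Schwarz. The argument gives the
original threshold, which is sharp in general, and shows how it can improve for
particular features. Like the original theorem, our results describe the
expected update under linear approximation. They make no claim about sampling
noise or deep networks.

\clearpage
\section{Supplementary Material}

\contraction*
\begin{proof}
Let $x := c - c'$ and $y := \Pi \Yg^n c - \Pi \Yg^n c' \in F$. The constant
terms of $\Yg$ cancel, so $y = \hg^n \Pi Y^n x$. We use, in order,
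\eqref{eqn:projection}, the identity $D Y^n = (\Ppi^n)^\top D$,
Cauchy--Schwarz, and $d_n \le K_n \dmu$:
\begin{equation}\label{eqn:line}
\begin{aligned}
\norm{y}_\dmu^2
= \hg^n\, y^\top D Y^n x
&= \hg^n\, \bE\big[x(s_0)\, y(s_n)\big] \\
&\le \hg^n \norm{x}_\dmu \norm{y}_{d_n}
\le \hg^n \sqrt{K_n}\, \norm{x}_\dmu \norm{y}_\dmu .
\end{aligned}
\end{equation}
Dividing by $\norm{y}_\dmu$ gives $(\ast)$, which is trivial if $y = 0$.

(a) Since $e^\top \hdpi = 1$, we have
$D \Yg c^* = \hg \Ppi^\top \hdpi + (1-\hg)\dmu = \hat P_\pi^\top \hdpi = D c^*$.
Now take $\Pi = I$ and $c' = c^*$ in $(\ast)$.

(b) Summing $d_n \le K_n \dmu$ over states gives the lower bound, and
$d_n \le e$ gives the upper bound.

(c) The condition says $\hg^n \sqrt{K_n} < 1$, so $(\ast)$ makes both operators
contractions. By (b), this factor tends to $0$ as $\hg \to 0$ with $n$ fixed,
and as $n \to \infty$ with $\hg < 1$ fixed.
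\end{proof}

The proof of the main theorem ends here. What follows concerns its consequences
and the example.

\convergence*
\begin{proof}
Convergence follows from parts (a) and (b). Starting the iteration at any fixed
point shows that it equals $c^*$. By (a), every stationary distribution of
$\hat P_\pi$ yields a fixed point when divided by $\dmu$, so there is only one.
\end{proof}

\features*
\begin{proof}
The vector $y$ in \eqref{eqn:line} lies in $F$, so the last step there holds
with $\kappa_n$ in place of $K_n$. Every vector $y$ satisfies
$\norm{y}_{d_n}^2 \le K_n \norm{y}_\dmu^2$ and
$\norm{y}_{d_n}^2 \le \norm{y}_\infty^2$, whence
$\kappa_n \le \min\{K_n, L\}$. Finally, $L$ does not depend on $\pi$.
\end{proof}

\sharpness*
\begin{proof}
The stationarity equations for $\mu$ are $\dmu(0) = 1-p$,
$\dmu(s) = p\,\dmu(s-1)$ for $0 < s < N$, and
$\dmu(N) = p\,(\dmu(N-1) + \dmu(N))$. Their solution is
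\begin{equation*}
\dmu(s) = (1-p)\,p^s \quad (s < N), \qquad \dmu(N) = p^N .
\end{equation*}
Under $\pi$ we have $s_n = \min\{s_0 + n, N\}$. Hence $d_n(s) = 0$ for $s < n$,
$d_n(s) = \dmu(s-n)$ for $n \le s < N$, and $d_n(N) = p^{N-n}$. The ratio
$d_n(s)/\dmu(s)$ equals $p^{-n}$ for all $s \ge n$, so $K_n = p^{-n}$.

Let $\mathbf 1_s$ be the indicator of state $s$. Then
$Y^n \mathbf 1_0 = p^{-n} \mathbf 1_n$, and so
$\norm{Y^n \mathbf 1_0}_\dmu^2 = p^{-n} \norm{\mathbf 1_0}_\dmu^2$. Thus
$(\ast)$ is an equality for $\Pi = I$ and $c - c' = \mathbf 1_0$, which proves
the equivalence.

For the last claim, let $F$ be spanned by the feature $\phi$ with
$\phi(s) = p^{-s/2}$ for $s < N$ and $\phi(N) = 0$. Then
$\norm{\phi}_\dmu^2 = N(1-p)$ and
\begin{equation*}
\phi^\top D Y^n \phi
= \sum_{s=0}^{N-n-1} \dmu(s)\,\phi(s)\,\phi(s+n)
= (N-n)(1-p)\,p^{-n/2} .
\end{equation*}
Therefore $\Pi \Yg^n (w\phi) = (\lambda w + \beta)\phi$ for all $w \in \bR$,
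where $\beta$ does not depend on $w$ and
\begin{equation*}
\lambda = \Big(\frac{\hg}{\sqrt p}\Big)^{n} \Big(1 - \frac{n}{N}\Big) .
\end{equation*}
If $\hg > \sqrt p$, then $\lambda > 1$ for large $N$, and the iterates diverge
from every $w \ne \beta/(1-\lambda)$.
\end{proof}

\end{document}
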